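# Global Convergence of Projected Collective Relaxation for Elliptic Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of the projected collective Gauss–Seidel relaxation of Borzì and Kunisch is investigated. For the five-point discretization of distributed Poisson control on the unit square, the iteration is shown to converge from every starting point, for every fixed ordering, all box constraints, and every control weight $\nu\ge0$. Let $\lambda=\cos^2\pi h$. For consistent orderings, $k$ sweeps reduce a natural error measure by the factor $C\lambda^{2k/3}$ with an absolute constant $C$, and the exponent $2/3$ cannot be increased. For arbitrary orderings the exponent $1/2$ is obtained, and on sufficiently fine grids every exponent below $2/3$. The upper bounds extend to Neumann boundary control. With a variable diffusion coefficient the iteration can cycle.

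**Keywords:** control constraints, collective Gauss–Seidel relaxation, global convergence, Lyapunov functions

**AMS Subject Classification:** 49M05, 65K15, 65N06, 65N22, 65N55

## 1. Introduction

Collective relaxation, which updates all unknowns at a grid point together, is a standard component of multigrid solvers for optimality systems. Without control constraints it is well understood. Fourier estimates are given in [4, 9], and multigrid convergence that is robust in the control weight $\nu$ is proved in [12]. Constraints can be treated by an outer Newton or active set method [7, 8, 9], so that relaxation is applied only to linear systems.

Borzì and Kunisch [3] instead built the constraints into the relaxation. Their step remains defined for $\nu=0$, and they use it both as a smoother and as the solver on the coarsest grid. This raises the question whether the relaxation converges on its own, and how much the constraints can slow it down. To our knowledge, neither part of the question has been studied.

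The usual arguments do not apply. Projected Gauss–Seidel for complementarity problems [5] minimizes an energy in one coordinate at a time, whereas the collective step solves a local saddle point problem. The closest convergence result we know of concerns a Gauss–Seidel type iteration for a Cahn–Hilliard system with obstacle [2]. There the nonlinearity in each node is added to the elliptic operator acting on the same unknown, which gives a monotone system. Here a function of the adjoint variable is the source in the equation for the state, and its slope $1/\nu$ may be infinite. Indeed, we shall see that diagonal dominance of the discrete operator does not ensure convergence.

In this paper we prove global linear convergence for the model problems of [3] on the unit square, uniformly in $\nu\ge0$, the data, the bounds, and the control region. For distributed control with lexicographic or red–black ordering we also determine the best uniform exponent. The rate is the Gauss–Seidel rate of the Poisson equation raised to the power $2/3$. Thus, up to the constant in the estimate, the constraints cost fifty percent more sweeps in the worst case. These results concern the relaxation itself, and no claim is made about the complete multigrid cycle.

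The analysis rests on the observation that the state acts as a momentum variable for the adjoint. Two ideas from the study of inertial methods then become useful. One is to test the subgradient with a weighted difference of successive iterates, as in [10]. The other is the energy decay $e^{-2\alpha t/3}$ for the heavy ball equation with small friction $\alpha$, analyzed in [1], which is the continuous counterpart of our exponent. What is new is a Lyapunov function for the sequential sweep, with nodal weights adapted to the ordering.

In Section 2 the optimality system is brought to a normal form. The relaxation and the main theorem are stated in Section 3, and the proof is given in Section 4. Section 5 shows that the exponent is sharp and compares it with the asymptotic rate of a fixed problem. Boundary control and variable coefficients are treated in Section 6, followed by conclusions.

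## 2. The discrete optimality system

Let $\Omega=(0,1)^2$, let $1/h\ge4$ be an integer, and let $\Delta_h$ be the five-point Laplacian with homogeneous Dirichlet conditions. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean product and norm, and $|\cdot|_0=h|\cdot|$. The problem is to minimize $\frac12|y-z|_0^2+\frac\nu2|u|_0^2$ subject to $-\Delta_hy=u+g$ and $\underline u_i\le u_i\le\bar u_i$ at each node $i$. The bounds are finite and otherwise arbitrary. Control on a subregion is included by setting $\underline u_i=\bar u_i=0$ outside it.

The optimality system is

$$
-\Delta_hy=u+g,\qquad-\Delta_hp=z-y,\qquad u_i\in\partial f_i(p_i),\tag{1}
$$

where $f_i(s)=\max\{su-\frac\nu2u^2:\underline u_i\le u\le\bar u_i\}$. The inclusion is equivalent to the usual pointwise variational inequality.

Put $\tau=h^2/4$ and $\phi_i(s)=f_i(\tau s)$, and rename $\tau u$, $\tau g$, $p/\tau$ as $u$, $g$, $p$. We obtain the normal form

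$$
Ay=u+g,\qquad Ap=z-y,\qquad u\in\partial\phi(p),\qquad A=I-N,\tag{2}
$$

with $\phi(p)=\sum_i\phi_i(p_i)$. Most of the analysis needs only the following assumption.

**(A)** The matrix $N$ is symmetric, entrywise nonnegative and irreducible, with zero diagonal and spectral radius $\rho\in[\frac12,1)$. Each $\phi_i:\mathbf R\to(-\infty,\infty]$ is proper, convex and lower semicontinuous.

Nodes $i,j$ are called neighbors if $N_{ij}>0$. We fix a positive vector $v$ with $Nv=\rho v$. For (1) we have $\rho=\cos\pi h$ and $v=\sin\pi x_1\sin\pi x_2$.

Eliminating $y$ and $u$ shows that (2) is equivalent to minimizing the strongly convex function $\frac12|Ap-z|^2+(g,p)+\phi(p)$. Hence (2) has a unique solution $(y^*,p^*,u^*)$. We measure the squared error by

$$
\mathcal E(y,p)=\tfrac12|y-y^*|^2+\tfrac12|A(p-p^*)|^2+\phi(p)-\phi(p^*)-(u^*,p-p^*).
$$

This is half the squared state error plus the excess of the dual objective. In the variables of (1),

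$$
h^2\mathcal E=\tfrac12|y-y^*|_0^2+\tfrac12|\Delta_h(p-p^*)|_0^2+h^2\sum_iD_i,
$$

where $D_i=f_i(p_i)-f_i(p_i^*)-u_i^*(p_i-p_i^*)$. For $u_i\in\partial f_i(p_i)$ we have

$$
\tfrac\nu2(u_i-u_i^*)^2\le D_i\le(\bar u_i-\underline u_i)\,|p_i-p_i^*|.
$$

In particular, no negative power of $\nu$ is hidden in $\mathcal E$.

## 3. The relaxation method

Number the nodes in any way, and write $N=L+U$ with $L$ strictly lower triangular and $U=L^\top$. A sweep visits the nodes in this order and enforces the three relations in (2) at the current node:

$$
\begin{aligned}
y^{k+1}&=Ly^{k+1}+Uy^k+u^{k+1}+g,\\
p^{k+1}&=Lp^{k+1}+Up^k-y^{k+1}+z,\qquad u^{k+1}\in\partial\phi(p^{k+1}).
\end{aligned}\tag{3}
$$

At node $i$ the two equations determine $p_i^{k+1}+u_i^{k+1}$ from known values. Since $I+\partial\phi_i$ has a single-valued inverse defined on all of $\mathbf R$, the step is well defined. For (1) it is the step (36)–(39) of [3].

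For neighbors put $\sigma_{ij}=\operatorname{sign}(j-i)$. Following [13], the ordering is called *consistent* if there are integers $\ell_i$ with $\ell_j-\ell_i=\sigma_{ij}$ for all neighbors. The lexicographic and red–black orderings are consistent. We normalize $\min_i\ell_i=0$, so that $\ell_i\le2/h$.

For consistent orderings, $\lambda=\rho^2$ is the convergence factor of scalar Gauss–Seidel relaxation for $A$. Let $\mathcal E_k=\mathcal E(y^k,p^k)$.

**Theorem 1.** There is an absolute constant $C$ such that, for problem (1) with arbitrary $\nu\ge0$, data, bounds and starting values, the estimate

$$
\mathcal E_k^{1/2}\le C\,\lambda^{\theta k}\,\mathcal E_0^{1/2},\qquad k\ge0,\tag{4}
$$

holds in each of the following cases.

(i) The ordering is arbitrary and $\theta=1/2$.

(ii) The ordering is consistent and $\theta=2/3$.

(iii) The ordering is arbitrary, $\theta<2/3$, and $h\le h_0(\theta)$, where $h_0(\theta)>0$ depends only on $\theta$.

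Statement (i) holds for every system (2) that satisfies (A).

Thus $\mathcal O(h^{-2})$ sweeps reduce the error by a fixed factor, although the matrix $A^2$ of the dual problem has a condition number of order $h^{-4}$. No strict complementarity and no assumption on the active sets is needed. Statement (i) also covers other pointwise convex control costs, such as an $L^1$ term.

## 4. Convergence analysis

We assume (A) and subtract the solution from the iterates. The errors, again denoted by $y^k,p^k,u^k$, satisfy (3) with $g=z=0$ and with $\phi_i$ replaced by

$$
\psi_i(s)=\phi_i(p_i^*+s)-\phi_i(p_i^*)-u_i^*s.
$$

Note that $\psi_i\ge0$ and $\psi_i(0)=0$. We write $\psi(p)=\sum_i\psi_i(p_i)$ and may assume $\mathcal E_0<\infty$.

As a guide, consider the flow $\dot y+Ay=u$, $\dot p+Ap=-y$. Eliminating $y$ gives the damped second-order system $\ddot p+2A\dot p+A^2p+\partial\psi(p)\ni0$. We construct a discrete analogue of its energy.

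Fix $\gamma\in[\rho^3,\rho^2]$ and weights $1\le w_i\le\Lambda$. Put $W=\operatorname{diag}(w_i)$ and $(\xi,\eta)_w=(W\xi,\eta)$. In Lemmas 1–4, $C$ denotes constants that depend only on $\Lambda$. For neighbors $i,j$ define

$$
\pi_{ij}=\frac{N_{ij}v_j}{\rho v_i},\qquad
r_{ij}=\begin{cases}w_j/w_i&\text{if }j<i,\\ \gamma w_j/w_i&\text{if }j>i,\end{cases}
\qquad c_i=\sum_{j<i}\pi_{ij}.
$$

Sums involving these quantities run over neighbors only. We have $\sum_j\pi_{ij}=1$ and $\rho^2\pi_{ij}\pi_{ji}=N_{ij}^2$. We write $E_i\zeta=\sum_j\pi_{ij}\zeta_j$ and $E_i(r\zeta)=\sum_j\pi_{ij}r_{ij}\zeta_j$, and similarly for other expressions. Finally, let

$$
Q(m,\tilde m)=\frac{\tilde m^2}{\gamma}+\frac{(m-\tilde m)^2}{1-\gamma}.
$$

The pair $(\gamma,w)$ is called *admissible* if

$$
Q\big(E_i\zeta,E_i(r\zeta)\big)\le\rho^{-2}E_i(r\zeta^2)\quad\text{for all nodes }i\text{ and all real }(\zeta_j).\tag{5}
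$$

The substitution $\zeta_j=N_{ij}\xi_j/\pi_{ij}$ turns this into

$$
Q\Big(\sum_jN_{ij}\xi_j,\ \sum_jN_{ij}r_{ij}\xi_j\Big)\le\sum_j\pi_{ji}r_{ij}\xi_j^2.\tag{6}
$$

We first show that admissibility implies decay of $\mathcal E_k$ like $\gamma^k$, and then construct admissible pairs. For $k\ge1$ set

$$
x^k=p^k-\gamma p^{k-1},\qquad b^k=W^{-1}UWx^k,
$$

$$
V_k=\sum_iw_i\Big[\psi_i(p_i^k)+\tfrac12(y_i^k)^2+y_i^kb_i^k+\tfrac12c_i(x_i^k)^2\Big].
$$

In the proofs, the index $k$ is omitted and the index $k+1$ is written as a prime. The nonlinearity enters only through the convexity estimate

$$
u_i'x_i'\ge\psi_i(p_i')-\psi_i(\gamma p_i)\ge\psi_i(p_i')-\gamma\psi_i(p_i).\tag{7}
$$

**Lemma 1.** If $(\gamma,w)$ is admissible, then $V_{k+1}\le\gamma V_k$ for $k\ge1$.

**Proof:** Put $m=Lx'+Ux$ and $\tilde m=W^{-1}LWx'+\gamma b$. The adjoint equations of two successive sweeps give

$$
y'+x'=\gamma y+m.
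$$

The state equation $u'=y'-Ly'-Uy$ and the relation $U=L^\top$ give

$$
(u',x')_w=(y',x')_w-(y,\tilde m)_w-(y',b')_w+\gamma(y,b)_w.
$$

Combining these identities with (7), we find

$$
2(V_{k+1}-\gamma V_k)\le\sum_iw_i\Big[(\gamma y_i+m_i)^2-\gamma y_i^2-2y_i\tilde m_i-(1-c_i)x_i'^2-\gamma c_ix_i^2\Big].
$$

The first three terms in the bracket form a concave quadratic in $y_i$. Its maximum is

$$
m_i^2+\frac{(\tilde m_i-\gamma m_i)^2}{\gamma(1-\gamma)}=Q(m_i,\tilde m_i).
$$

Apply (6) with $\xi_j=x_j'$ for $j<i$ and $\xi_j=x_j$ for $j>i$. Multiplying by $w_i$ and summing gives

$$
\sum_iw_iQ(m_i,\tilde m_i)\le\sum_jw_j\Big[x_j'^2\sum_{i>j}\pi_{ji}+\gamma x_j^2\sum_{i<j}\pi_{ji}\Big]
=\sum_jw_j\big[(1-c_j)x_j'^2+\gamma c_jx_j^2\big].
$$

This cancels the remaining terms. □

The function $V_k$ need not bound the whole error with a uniform constant. It does bound the quantities that drive the next sweep. To identify them, let

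$$
G=U-\gamma(I-L)=(1-\gamma)U-\gamma A,\qquad R_k^2=\psi(p^k)+|Uy^k|^2+|Gp^k|^2.
$$

The adjoint equation yields

$$
y^{k+1}+x^{k+1}=Lx^{k+1}+Gp^k\quad(k\ge0),\qquad Gp^k=\gamma y^k+Ux^k\quad(k\ge1).\tag{8}
$$

**Lemma 2.** If $(\gamma,w)$ is admissible, then $R_k^2\le CV_k$ for $k\ge1$.

**Proof:** Let $T_i=\sum_{j>i}\pi_{ji}(w_j/w_i)x_j^2$. Then $\sum_iw_iT_i=\sum_jw_jc_jx_j^2$, and therefore

$$
2V_k=\sum_iw_i\big[2\psi_i(p_i)+(y_i+b_i)^2+T_i-b_i^2\big].\tag{9}
$$

Taking $\xi_j=0$ for $j<i$ and $\xi_j=x_j$ for $j>i$ in (6) gives $Q((Ux)_i,\gamma b_i)\le\gamma T_i$. Hence

$$
\big((Ux)_i-\gamma b_i\big)^2\le\gamma(1-\gamma)(T_i-b_i^2).
$$

In particular $T_i\ge b_i^2$, so (9) bounds $\psi(p)$ and $|y+b|^2$. By (8), $Gp=\gamma(y+b)+(Ux-\gamma b)$, and it follows that $|Gp|^2\le CV_k$.

Next take $\zeta\equiv1$ in (5). This gives $E_ir\le\gamma/\rho^2$. By the Cauchy–Schwarz inequality,

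$$
b_i^2\le T_i\,\frac{\rho^2}{\gamma}\sum_{j>i}\pi_{ij}r_{ij}
\le T_i\Big(1-\frac{\rho^2}{\gamma}\sum_{j<i}\pi_{ij}r_{ij}\Big)\le T_i\Big(1-\frac{c_i}{\Lambda}\Big).
$$

Thus $c_ib_i^2\le c_iT_i\le\Lambda(T_i-b_i^2)$. The Cauchy–Schwarz inequality also gives $(Ub)_i^2\le\sum_{j>i}\pi_{ji}b_j^2$, so

$$
|Ub|^2\le\sum_jc_jb_j^2\le2\Lambda V_k.
$$

Since $\|U\|\le\rho<1$, we have $|Uy|\le|y+b|+|Ub|$, which completes the proof. □

**Lemma 3.** For $k\ge0$ we have $|y^{k+1}|^2+|x^{k+1}|^2\le CR_k^2$.

**Proof:** Put $\alpha=Ly'+Uy$ and $\beta=Lx'+Gp$. Then $u'=y'-\alpha$ and $x'=\beta-y'$, so (7) implies

$$
(y_i'-\alpha_i)(y_i'-\beta_i)\le\psi_i(p_i).
$$

Hence $y_i'$ lies within distance $\psi_i(p_i)^{1/2}$ of the interval with endpoints $\alpha_i$ and $\beta_i$.

The function $s\mapsto(s^2+(\beta_i-s)^2)^{1/2}$ is convex and has Lipschitz constant $\sqrt2$. At both endpoints it is at most $\frac53(\alpha_i^2+\beta_i^2)^{1/2}$, because the form $\alpha_i^2+(\beta_i-\alpha_i)^2$ has largest eigenvalue $(3+\sqrt5)/2<25/9$. For $e_i=(y_i'^2+x_i'^2)^{1/2}$ we conclude that

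$$
e_i\le\tfrac53\big[(Le)_i+|(Uy)_i|+|(Gp)_i|\big]+\big(2\psi_i(p_i)\big)^{1/2}.
$$

Multiply by $e_i$ and sum. Since $(Le,e)=\frac12(Ne,e)\le\frac12|e|^2$, we obtain

$$
\tfrac16|e|\le\tfrac53\big(|Uy|+|Gp|\big)+\big(2\psi(p)\big)^{1/2}.\qquad\square
$$

**Lemma 4.** If $(\gamma,w)$ is admissible, then $\mathcal E_k\le C\gamma^k\mathcal E_0$ for $k\ge0$.

**Proof:** We have $\gamma\ge1/8$ and

$$
(1-\gamma)|p^0|\le3(1-\rho)|p^0|\le3|Ap^0|.
$$

Hence $R_0^2\le C\mathcal E_0$, and Lemma 3 bounds $|y^1|^2+|x^1|^2$ by $C\mathcal E_0$. Moreover $|u^1|\le2|y^1|+|y^0|$, and (7) gives $\psi(p^1)\le\psi(p^0)+(u^1,x^1)$. It follows that $V_1\le C\mathcal E_0$. Lemmas 1–3 now give

$$
\psi(p^k)+|Gp^k|^2+|y^k|^2+|x^k|^2\le C\gamma^k\mathcal E_0,\qquad k\ge1.
$$

It remains to bound $Ap^k$. Let $q=\sqrt\gamma$. From $p^k=\gamma^kp^0+\sum_{l=1}^k\gamma^{k-l}x^l$ and $\sum_{l=1}^k\gamma^{k-l}q^l\le q^k/(1-q)$ we get

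$$
(1-\gamma)|p^k|\le Cq^k\mathcal E_0^{1/2}.
$$

The identity $\gamma Ap^k=(1-\gamma)Up^k-Gp^k$ finishes the proof. □

For the exponent $2/3$ we would like $\sigma$ to be a discrete gradient, which is exactly consistency. For other orderings it suffices that $\sigma$ differs from a gradient by a field with small local averages. The next lemma provides this, by an estimate in the spirit of the Varopoulos–Carne bound [6].

We use Berger's power inequality [11]. It states that if a matrix $B$ has numerical radius at most $\beta$, then $B^n$ has numerical radius at most $\beta^n$. Consequently $\|B^n\|\le2\beta^n$.

**Lemma 5.** For every $\delta>0$ there is $n=n(\delta)$ with the following property. For problem (1), every $h$, and every ordering, there is a grid function $\chi$ such that

$$
|\chi_i|\le n,\qquad\Big|\sum_j\pi_{ij}(\sigma_{ij}+\chi_j-\chi_i)\Big|\le\delta\quad\text{for all }i.
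$$

**Proof:** Let $\Pi=(\pi_{ij})$, $d_i=\sum_j\pi_{ij}\sigma_{ij}$, and

$$
\chi=\sum_{l=0}^{n-1}\Big(1-\frac{l+1}{n}\Big)\Pi^ld.
$$

Then $|\chi_i|\le n$ and $d+\Pi\chi-\chi=\frac1n\sum_{l<n}\Pi^ld$. The $i$th component of this vector is $\mathbf E[S]/n$, where $S$ is the sum of $\sigma$ along the first $n$ steps of the Markov chain with transition matrix $\Pi$ started at $i$.

For real $s$ put $B=e^sU+e^{-s}L$. Then

$$
\mathbf E[e^{sS}]=\frac{(B^nv)_i}{\rho^nv_i}.
$$

The matrix $B$ is entrywise nonnegative and its symmetric part is $N\cosh s$. Its numerical radius is therefore at most $\rho\cosh s$.

The number $(B^nv)_i$ involves only nodes $j$ within $n$ steps of $i$, and there are at most $(2n+1)^2$ of them. For these nodes,

$$
v_j\le2(1+n)^2v_i,\tag{10}
$$

because $|\sin\pi(x+lh)|\le(1+|l|)\sin\pi x$ for integers $l$ and interior grid coordinates $x$. The power inequality now gives

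$$
\mathbf E[e^{sS}]\le8(1+n)^3e^{ns^2/2}.
$$

Jensen's inequality with $s=\pm\delta$ yields

$$
\frac{|\mathbf E[S]|}{n}\le\frac{\log\big(8(1+n)^3\big)}{n\delta}+\frac\delta2,
$$

which is at most $\delta$ for large $n$. □

**Proof of Theorem 1:** Set $\gamma=\lambda^{2\theta}$ and $q=\sqrt\gamma=e^{-\varepsilon}$. In (iii) we may assume $\theta>1/2$, so that $\gamma\in[\rho^3,\rho^2]$ in all cases. Condition (5) is unchanged when $w$ is multiplied by a constant. By Lemma 4, it suffices to find positive weights that satisfy (5) and for which $\max w/\min w$ is bounded by an absolute constant.

*Case (i).* Here $\gamma=\rho^2$, and we take $w\equiv1$. Let $m_-=\sum_{j<i}\pi_{ij}\zeta_j$ and $m_+=\sum_{j>i}\pi_{ij}\zeta_j$. The left-hand side of (5) is

$$
\frac{m_-^2}{\gamma}+2m_-m_++m_+^2\le\frac{(|m_-|+q|m_+|)^2}{\gamma}
\le\frac{\big(E_i(r^{1/2}|\zeta|)\big)^2}{\gamma}\le\rho^{-2}E_i(r\zeta^2).
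$$

Only (A) has been used.

For the other two cases take $w_i=q^{\chi_i}$ with a grid function $\chi$, and put $t_{ij}=\sigma_{ij}+\chi_j-\chi_i$. Then $r_{ij}=q^{1+t_{ij}}$. We use the identity

$$
Q(m,\tilde m)=\frac{(\tilde m+qm)^2}{2\gamma(1+q)}+\frac{(\tilde m-qm)^2}{2\gamma(1-q)}.
$$

With $\eta=r^{1/2}\zeta$, the left-hand side of (5) becomes

$$
\frac{2}{q(1+q)}\Big[\Big(E_i\big(\eta\cosh\tfrac{\varepsilon t}2\big)\Big)^2+\coth\tfrac\varepsilon2\,\Big(E_i\big(\eta\sinh\tfrac{\varepsilon t}2\big)\Big)^2\Big].
$$

Let $\Gamma$ be the Gram matrix of the two functions $\cosh\frac{\varepsilon t}2$ and $(\coth\frac\varepsilon2)^{1/2}\sinh\frac{\varepsilon t}2$ with respect to $E_i$, and let $\mu_i$ be its largest eigenvalue. The bracket is at most $\mu_iE_i(\eta^2)$, and $1+q\ge2q^{1/2}$. Hence (5) holds provided that

$$
\mu_i\le q^{3/2}\rho^{-2}=e^{\varepsilon(1/\theta-3/2)}\quad\text{for all }i.\tag{11}
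$$

*Case (ii).* Take $\chi=-\ell$. Then $t=0$ and $\mu_i=1$, so (11) holds with $\theta=2/3$. Further, $\max w/\min w\le\rho^{-8/(3h)}$, which is bounded because $1-\rho=\mathcal O(h^2)$.

*Case (iii).* Let $\delta^2=1/\theta-3/2$ and take $\chi$ from Lemma 5. Then $|t_{ij}|\le2n+1$ and $|E_it|\le\delta$. With constants depending only on $\theta$,

$$
\Gamma_{11}=1+\mathcal O(\varepsilon^2),\qquad\Gamma_{22}=\mathcal O(\varepsilon),\qquad
\Gamma_{12}^2=\tfrac14\coth\tfrac\varepsilon2\,\big(E_i\sinh\varepsilon t\big)^2\le\tfrac12\varepsilon\delta^2+\mathcal O(\varepsilon^3).
$$

Consequently, for small $\varepsilon$,

$$
\mu_i\le\Gamma_{11}+\frac{\Gamma_{12}^2}{\Gamma_{11}-\Gamma_{22}}\le1+\tfrac12\varepsilon\delta^2+\mathcal O(\varepsilon^2).
$$

Since $\varepsilon=\mathcal O(h^2)$, there is $h_0(\theta)>0$ such that for $h\le h_0(\theta)$ both (11) and $\max w/\min w\le e^{2n\varepsilon}\le2$ hold. □

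## 5. Worst-case and asymptotic convergence factors

We now show that the exponent $2/3$ cannot be improved. The loss against the Poisson equation occurs when the control iterates keep switching between their bounds.

**Theorem 2.** In (1) let $g=z=0$, $\nu=0$, and $\bar u=-\underline u=-\Delta_hv$, so that the solution is zero. Choose a consistent ordering for each $h$. There are starting values with $h^2\mathcal E_0\le3/2$ such that

$$
\lim_{h\to0}\ \sup_{k\ge0}\ \lambda^{-\theta k}|y^k|_0=\infty\qquad\text{for every }\theta>2/3.
$$

**Proof:** Let $a=1-\rho$. In the normal form, $\phi_i(s)=av_i|s|$. Write $\operatorname{Sign}=\partial|\cdot|$ and define scalar sequences by $Y_0=1$, $P_0=0$, and

$$
Y_n=\rho Y_{n-1}+aS_n,\qquad P_n=\rho P_{n-1}-aY_n,\qquad S_n\in\operatorname{Sign}P_n.
$$

Each step is uniquely solvable, as in Section 3. By induction $|Y_n|,|P_n|\le1$, and the increments of both sequences are at most $2a$ in modulus.

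Consistency and $Nv=\rho v$ show that

$$
y_i^k=v_iY_{2k+\ell_i},\qquad p_i^k=a^{-1}v_iP_{2k+\ell_i},\qquad u_i^{k+1}=av_iS_{2k+2+\ell_i}
$$

solve (3). Indeed, when node $i$ receives the scalar index $n$, all its neighbors carry the index $n-1$. Furthermore,

$$
|(Ap^0)_i|=\Big|v_iP_{\ell_i}+a^{-1}\sum_jN_{ij}v_j(P_{\ell_i}-P_{\ell_j})\Big|\le3v_i.
$$

Therefore $h^2\mathcal E_0\le6|v|_0^2=3/2$.

It suffices to consider $2/3<\theta<1$. Suppose that $|y^k|_0\le C\lambda^{\theta k}$ for all $k$, along a sequence $h\to0$. Interpolate $Y_n,P_n$ linearly and $S_n$ by a step function, at the times $t=na$. Along a subsequence, the first two interpolants converge locally uniformly and the third converges weakly-$*$. The limits satisfy

$$
\dot Y=-Y+S,\qquad\dot P=-P-Y,\qquad S\in\operatorname{Sign}P,\qquad Y(0)=1,\quad P(0)=0.
$$

The inclusion holds because $|S|\le1$ and because, near any time with $P\ne0$, the discrete controls eventually equal $\operatorname{sign}P$.

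If $2ka\to t$, then $\lambda^k\to e^{-t}$. Also $|y^k|_0\to|Y(t)|/2$, since $a\ell_i\le2a/h\to0$. Thus $|Y(t)|\le Ce^{-\theta t}$, and the equation for $P$ gives $|P(t)|\le Ce^{-\theta t}$. Integrating

$$
\frac{d}{dt}(YP)=|P|-Y^2-2YP
$$

shows that $\int_t^\infty|P|\le Ce^{-2\theta t}$. Hence the function

$$
H=|P|+\tfrac12\big(Y-\tfrac13P\big)^2+\tfrac1{18}P^2
$$

satisfies

$$
\int_t^\infty H\le Ce^{-2\theta t}.\tag{12}
$$

On the other hand, $\frac d{dt}|P|=S\dot P$ almost everywhere, and direct differentiation gives

$$
\dot H=-\tfrac43H-\tfrac2{27}P^2.
$$

It follows first that $H\le\frac12e^{-4t/3}$. Since $P^2\le H^2$, it then follows that $\dot H\ge-(\frac43+\frac1{27}e^{-4t/3})H$, and so $H(t)\ge\frac12e^{-1/36}e^{-4t/3}$. This contradicts (12), because $2\theta>4/3$. □

Excluding $\nu=0$ does not improve the uniform exponent. In this example the solution is zero for all $\nu\ge0$, and for fixed $h$ and $k$ both $y^k$ and $\mathcal E_0$ depend continuously on $\nu$.

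For a single problem on a fixed grid, the slow phase eventually ends.

**Theorem 3.** For every problem (1), every consistent ordering, and all starting values,

$$
\limsup_{k\to\infty}\mathcal E_k^{1/(2k)}\le\lambda.
$$

**Proof:** We work with the errors. By Theorem 1 and the state equation, $(p^k,u^k)\to0$. The graph of each $\partial\psi_i$ is a monotone polygonal line through the origin. Near the origin it coincides with the graph of $\partial\tilde\psi_i$, where

$$
\tilde\psi_i(s)=\tfrac12\kappa_i^+\max(s,0)^2+\tfrac12\kappa_i^-\min(s,0)^2,\qquad\kappa_i^\pm\in[0,\infty],
$$

with the convention $\infty\cdot0=0$. Thus $u_i^k\in\partial\tilde\psi_i(p_i^k)$ for all $i$ and all $k\ge k_0$.

Fix $\beta\in(\rho,1)$ and multiply $(y_i^k,p_i^k,u_i^k)$ by $\beta^{-2k-\ell_i}$. The graph of $\partial\tilde\psi_i$ is a cone, so the inclusion is preserved. By consistency, the rescaled sequence solves (3) for $k\ge k_0$, with zero data, with $\tilde\psi_i$ in place of $\phi_i$, and with $N/\beta$ in place of $N$.

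This system satisfies (A), and its error measure is finite at $k_0$. By Theorem 1(i) the rescaled sequence is bounded. Hence $|y^k|+|p^k|+|u^k|=\mathcal O(\beta^{2k})$. Since $\psi(p^k)\le(u^k,p^k)$, we obtain $\mathcal E_k=\mathcal O(\beta^{4k})$. Now let $\beta\downarrow\rho$. □

Asymptotic convergence factors therefore show no loss against the Poisson equation. By Theorem 2, they cannot be turned into an estimate that is uniform in the mesh size.

## 6. Boundary control and variable coefficients

Consider the boundary control problem of [3, Section 6] on the unit square. The state equation is $-\Delta y+y=g$ with $\partial y/\partial n=u$, and $u$ is subject to box constraints.

After elimination of the ghost points, the state and adjoint equations have the same matrix, with constant diagonal $(4+h^2)/h^2$. The control enters the state equation at its own node with a positive coefficient. We scale as in Section 2 with $\tau=h^2/(4+h^2)$ and absorb this coefficient into $u_i$ and $\phi_i$. At interior nodes $\phi_i=0$.

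The resulting matrix $N$ has constant row sums $4/(4+h^2)$. It is self-adjoint with respect to the trapezoidal weights, which are $1$, $\frac12$, $\frac14$ at interior, side, and corner nodes. Multiply all unknowns at a node by the square root of its weight. This yields a system (2) that satisfies (A) with $\rho=4/(4+h^2)$, and the entries of $v$ are these square roots.

In particular (10) holds, and $1-\rho=\mathcal O(h^2)$. Apart from the lattice structure and the polygonal form of the graphs $\partial\phi_i$, these were the only special properties of (1) used for the upper bounds. We obtain the following result.

**Theorem 4.** Theorems 1 and 3 hold for this boundary control problem, with $\lambda=(1+h^2/4)^{-2}$.

The constant diagonal is essential, even among diagonally dominant M-matrices.

**Theorem 5.** There is a five-point diffusion operator with edge coefficients in $\{1,6\}$, and a distributed control problem for it with constant bounds, such that the red–black projected collective relaxation has an orbit of period two for all sufficiently small $\nu\ge0$. Without the bounds, the relaxation converges for every $\nu>0$.

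**Proof:** Take $h=1/4$ and the operator $h^{-2}K$, where $(Ky)_i=\sum_j\kappa_{ij}(y_i-y_j)$ with zero boundary values. Let $\kappa_{ij}=6$ on the four edges at the central node and $\kappa_{ij}=1$ elsewhere. After scaling with $\tau=h^2$, the equations are $Ky=u+g$ and $Kp=z-y$. Impose $|u_i|\le M=18432$ in these units.

Prescribe $u^*=p^*=0$ at the center, and $u^*=M$, $p^*=50$ at the eight other nodes. With $g=0$, $y^*=K^{-1}u^*$, and $z=y^*+Kp^*$, this is the solution for all small $\nu\ge0$.

Consider errors that have the symmetry of the square. Let $c$ denote the center, $e$ its four neighbors, and $o$ the four remaining nodes. The nodes $c$ and $o$ are relaxed first. As long as the eight outer controls stay at $M$, one sweep reads

$$
\begin{aligned}
24y_c'&=24y_e+u_c',&\qquad24p_c'&=24p_e-y_c',\\
4y_o'&=2y_e,&4p_o'&=2p_e-y_o',\\
9y_e'&=6y_c'+2y_o',&9p_e'&=6p_c'+2p_o'-y_e'.
\end{aligned}
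$$

For $(y_e,p_e)=(-288,21)$ and $u_c'=M$ we find

$$
(y_c',p_c')=(480,1),\qquad(y_o',p_o')=(-144,\tfrac{93}2),\qquad(y_e',p_e')=(288,-21).
$$

The next sweep, with $u_c'=-M$, produces the negatives of these values. In both sweeps the central adjoint has the sign of the central control, and all outer adjoint values are at least $50-\frac{93}2>0$. The pointwise optimality conditions therefore hold for small $\nu\ge0$. Since each local problem has a unique solution, these are the actual iterates.

Without bounds, and in the original variables, the relaxation is scalar Gauss–Seidel for the complex unknown $y+\mathrm ip/\sqrt\nu$ and the matrix $h^{-2}K+\mathrm i\nu^{-1/2}I$. This matrix is strictly diagonally dominant, so the iteration converges. □

## 7. Conclusions

For the five-point model problems on the unit square, the projected collective relaxation converges globally for every fixed ordering and every $\nu\ge0$. This justifies its use as a coarsest-grid solver, including in the bang-bang case. For distributed control and consistent orderings, the best exponent in the uniform estimate (4) is $2/3$, while each fixed problem converges asymptotically at least as fast as Gauss–Seidel for the Poisson equation. The proof relies on an inertial structure that comes with the constant diagonal of the discrete operator. When the diagonal varies, the constraints alone can make the iteration cycle.
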